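# Bayesian Multi-Scale Optimization at and below Critical Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shakibi, Jin and de Freitas showed that a sample from a Gaussian process can be maximized at a polynomial rate without optimizing an acquisition function. Their result is stated for squared exponential kernels and Matérn kernels with $\nu\ge2$. We determine the best rate that can be guaranteed for this class. On the $D$-dimensional cube, one algorithm, which needs neither the kernel nor an auxiliary optimizer, almost surely has loss at most $n^{-(1-o(1))n/(D+1)}$ after $n$ evaluations. At $\nu=2$, no strategy improves the constant $1/(D+1)$, in any dimension. For $0<\nu<2$, we show that the optimal loss at a fixed, sufficiently high confidence level is $\exp(-\Theta(n/(\log n)^{D/(2\nu)}))$, and that an optimistic tree search attains it. Geometric convergence can therefore be guaranteed under a Matérn prior if and only if $\nu\ge2$.

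## 1 Introduction

Let $f$ be an expensive function on $\mathcal X=[0,1]^D$ whose values can be observed without noise. A *strategy* with budget $n$ evaluates $f$ at points $x_1,\dots,x_n\in\mathcal X$ and then returns a point $x(n)\in\mathcal X$. Each choice is a measurable function of the earlier observations and of an independent random seed. The loss is
$$r_n=f^*-f(x(n)),\qquad f^*=\max_{\mathcal X}f .$$

In *Bayesian optimization* (BO), $f$ is modelled as a sample from a Gaussian process (GP), and each query usually maximizes an acquisition function. This inner maximization is itself a global optimization problem. Wang et al. (2014) avoided it with BaMSOO, a tree search that uses GP confidence bounds to skip evaluations. They proved that, with probability at least $1-\eta$, its loss after $n$ node expansions is
$$O\big(n^{-(1-\epsilon)/d}\log^{\alpha/(4-\alpha)}(n^2/\eta)\big),\qquad d=D/\alpha-D/4 .\tag{1}$$
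Here $n^\epsilon$ limits the depth of the tree, and $\alpha\in\{1,2\}$ describes $f$ near its maximizer. They state the result for squared exponential kernels and Matérn kernels with $\nu\ge2$; their formal assumptions also admit $1<\nu<2$. They ask whether a practical GP-based algorithm can converge geometrically.

Later work improved (1) for smooth priors, reaching $n^{-c\sqrt n}$ when $\nu>4+D/2$ (Tran-The et al., 2021). That analysis relies on the objective being comparable to a quadratic near its maximizer. At $\nu=2$ this property fails, and the sample path has no Hessian.

This paper replaces (1) by the following rates.

| Prior | Loss attained | Lower bound for all strategies |
|---|---|---|
| Squared exponential, or Matérn with $\nu\ge2$ | $n^{-(1-o(1))n/(D+1)}$ | Matches at $\nu=2$, including the constant $1/(D+1)$ |
| Matérn with $0<\nu<2$ | $\exp(-cn/(\log n)^{D/(2\nu)})$ | Matches for every $\nu$, up to the value of $c$ |

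We assume nothing about the shape of $f$ near its maximizer. The shape is derived from the prior. In particular, we prove that at $\nu=2$ the curvature of $f$ at distance $\Delta$ from an interior maximizer is $(\log(1/\Delta))^{1/2+o(1)}$ in every direction. This slowly diverging curvature determines the first rate in the table.

## 2 BO with GP priors

We take $f$ to be the restriction to $\mathcal X$ of a continuous, centred, stationary GP on $\mathbb R^D$ with kernel $\kappa$. We say that $\kappa$ has *order* $\nu>0$ if its spectral density lies between two positive multiples of
$$(1+|\omega|^2)^{-\nu-D/2}.$$
A Matérn kernel with parameter $\nu$ and arbitrary length scales has order $\nu$. For $\nu>1$ the paths are continuously differentiable. For $\nu>2$, and for squared exponential kernels, they have Hölder continuous second derivatives.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb R^D$. Let $\mathcal F_t$ be generated by the seed and the first $t$ observations. Given $\mathcal F_t$, the process is again Gaussian. If $\ell$ is an $\mathcal F_t$-measurable finite linear combination of point values, or of first derivatives when $\nu>1$, then
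$$\operatorname{sd}(\ell(f)\mid\mathcal F_t)=\sup\{\ell(g):\ \|g\|_{\mathcal H}\le1,\ g(x_1)=\dots=g(x_t)=0\}.\tag{2}$$

### 2.1 Known convergence rates

For four times differentiable kernels, de Freitas et al. (2012) obtained loss $\exp(-cn/(\log n)^{D/4})$ by sampling lattices in a shrinking region. Kawaguchi et al. (2015) removed the lattices. Their exponent involves a quantity that depends on the run, and gives $e^{-c\sqrt n}$ in the worst case. Tran-The et al. (2021) improved this to $n^{-c\sqrt n}$ for $\nu>4+D/2$.

For rough priors, the sharpest results we know of concern Brownian motion on an interval. Grill et al. (2018) reach accuracy $\varepsilon$ with confidence $1-\varepsilon$ using $O(\log^2(1/\varepsilon))$ evaluations. Calvin (2007) proved, for a conditioned Wiener measure, that order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ evaluations are necessary. His bound is the analogue of the case $D=1$, $\nu=1/2$ of our Theorem 2(b), and is its closest predecessor. For zero finding under smooth one-dimensional priors, Novak et al. (1995) established average complexity of order $\log\log(1/\varepsilon)$.

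The worst case over a ball of $\mathcal H$ is a different problem, with optimal rate $n^{-\nu/D}$ (Bull, 2011).

## 3 Optimistic optimization

Optimistic methods refine a hierarchical partition of $\mathcal X$. We use the dyadic tree, whose *cells of depth $h$* are the $2^{hD}$ closed dyadic cubes of side $2^{-h}$.

The algorithm DOO of Munos (2011) splits the leaf with the largest upper bound on $f$, computed from known smoothness. SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019) do not need to know the smoothness. Suppose $f^*-f$ lies between two multiples of one power of the distance to the maximizer. The three methods then have losses $e^{-cn}$, $e^{-c\sqrt n}$ and $e^{-cn/\log n}$, respectively. Lemmas 6 and 7 show that no such power exists at an interior maximum when $\nu=2$.

Grill et al. (2018) and Grosse et al. (2022) apply optimism to Gaussian sample paths by deriving the cell bounds from the prior. Our Algorithm 2 belongs to this family. A bound that is valid in every cell of depth $h$ needs a confidence multiplier of order $\sqrt h$. We show that $\sqrt{\log h}$ suffices along the optimal branch, and that the resulting rate is optimal.

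## 4 Two multi-scale algorithms

The first algorithm is for $\nu\ge2$. It alternates a slow traversal of the tree with Newton steps. Since $f$ may have no Hessian, curvature is measured at a scale close to the current error.

> **Algorithm 1 (multi-scale Newton).** For rounds $i=1,2,\dots$:
>
> 1. Evaluate $f$ at the centre of the $i$-th cell in breadth-first order.
> 2. Take the best point evaluated so far. Move each coordinate that is within $1/\log(i+8)$ of $0$ or $1$ to that value, and freeze it for this round. Call the result $z_0$ and evaluate $f(z_0)$. The remaining steps use only the free coordinates.
> 3. Let $G(z)$ be the forward difference gradient with step $\delta_i=e^{-i^2}$. Put $\rho=|G(z_0)|$ and
> $$\widehat A_{ab}=-\rho^{-2}\big[f(z_0+\rho e_a+\rho e_b)-f(z_0+\rho e_a)-f(z_0+\rho e_b)+f(z_0)\big].$$
> 4. Let $m_i=\lceil\log(i+1)\rceil$. For $l=0,\dots,m_i-1$, put $z_{l+1}=z_l+\widehat A^{-1}G(z_l)$ and evaluate $f(z_{l+1})$.
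>
> End a round early if no coordinate is free, $\rho=0$, $\widehat A$ is singular, or a required point lies outside $\mathcal X$.

A round with $k$ free coordinates uses at most $(k+1)m_i+O(D^2)$ evaluations.

The ingredients are classical. Reusing one matrix for several steps is due to Shamanskii (1967); see also Brent (1973). Taking the residual as a difference step goes back to Steffensen (1933). McLeod et al. (2018), among others, combine BO with local search. Our contribution is the analysis on paths without a Hessian and the proof of optimality.

The second algorithm is for $\nu<2$. Write $V(Q)$ for the largest value of $f$ at a vertex of the cell $Q$.

> **Algorithm 2 (optimistic vertex search).** The inputs are $\nu$ and $K>0$. Start with the single leaf $\mathcal X$ and evaluate its vertices. For $N=1,2,\dots$:
>
> 1. Put $B_N=K\sqrt{\log(N+1)}$.
> 2. Select a leaf $Q$ that maximizes $V(Q)+B_N2^{-\nu\,\mathrm{depth}(Q)}$.
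> 3. Split $Q$ into its $2^D$ children and evaluate their vertices.

Both algorithms return the best evaluated point. Neither needs the budget in advance, and neither optimizes an acquisition function over a continuum.

## 5 Analysis

We state the results here and outline their proofs, which are in the Appendix. We make one assumption.

**Assumption 1 (the prior).** The function $f$ is a sample from a GP as in Section 2, and $\kappa$ is either squared exponential or of order $\nu>0$.

By Lemma 1, $f$ almost surely has a unique maximizer $x^*$. Let $F$ be the relatively open face of the cube that contains $x^*$, and let $k=\dim F$. The event $\{k=D\}$ says that the maximum is interior. It has positive probability for every kernel of finite order (Lemma 2).

For $\nu>1$, Lemma 1 and Lipschitz continuity give the local assumption of Wang et al. (2014) with $\alpha=1$. These priors are therefore within the scope of (1).

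A *sequence of strategies* consists of one strategy for each budget $n$. The strategies may know the kernel.

**Theorem 1.** *There is an absolute constant $C_0$ with the following properties.*

*(a) Let $\kappa$ be squared exponential or of order $\nu\ge2$. Almost surely, for all large $n$, the loss of Algorithm 1 satisfies*
$$\log\frac1{r_n}\ \ge\ \frac{n\log n}{k+1}-C_0\,n\log\log n .$$
*If $k=0$, then $r_n=0$ for all large $n$.*

*(b) Let $\kappa$ have order $2$. For every sequence of strategies, the probability of the event*
$$k\ge1\quad\text{and}\quad\log\frac1{r_n}\ >\ \frac{n\log n}{k+1}+C_0\,n\log\log n$$
*tends to zero. If the strategies are the truncations of one infinite run and return evaluated points, then almost surely this event occurs for only finitely many $n$.*

**Theorem 2.** *Let $\kappa$ have order $\nu\in(0,2)$.*

*(a) There is $K_0=K_0(\kappa)$ such that, for each $K\ge K_0$, the following holds for some $c>0$. For every $\eta\in(0,1)$ and every $n\ge n_0(\eta)$, with probability at least $1-\eta$, Algorithm 2 has*
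$$r_n\le\exp\big(-c\,\eta\, n/(\log n)^{D/(2\nu)}\big).$$
*Moreover, almost surely, $r_n\le\exp(-n/(\log n)^{2+D/(2\nu)})$ for all large $n$.*

*(b) There is $C=C(\kappa)$ such that, for every sequence of strategies, almost surely on $\{k=D\}$,*
$$r_n\ge\exp\big(-Cn/(\log n)^{D/(2\nu)}\big)\quad\text{for all large }n .$$

The direct replacement for (1) is the following.

**Corollary 1.** *Let $\kappa$ be squared exponential or Matérn with $\nu\ge2$. For each $\eta\in(0,1)$ there is $n_0$ such that, with probability at least $1-\eta$, Algorithm 1 has*
$$r_n\le n^{-n/(D+1)}(\log n)^{C_0n}\qquad\text{for all }n\ge n_0 .$$
*Now let $\eta<\mathbb P(k=D)$. If $\nu=2$ and $a>1/(D+1)$, no sequence of strategies has $\mathbb P(r_n\le n^{-an})\ge1-\eta$ for infinitely many $n$. If $\nu<2$ and $a>0$, none has $\mathbb P(r_n\le e^{-an})\ge1-\eta$ for infinitely many $n$.*

The proofs split $f$ into independent frequency bands. The main difficulty is that $x^*$ depends on all the bands, so it could be a point where they are unusually large. Lemmas 3 and 4 rule this out by a change of measure.

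At $\nu=2$, each band contributes a Hessian of constant size. The curvature at scale $2^{-h}$ is thus a sum of $h$ random matrices. We show that at $x^*$ all its eigenvalues along $F$ have size $h^{1/2+o(1)}$. A Newton step costs $k+1$ evaluations and divides the error by this amount. Conversely, the gradient at a query remains uncertain unless $k+1$ earlier queries are nearby. This limits every strategy to the same progress.

For $\nu<2$, the curvature does not accumulate. If an annulus around the returned point contains $m$ queries, it can hide a higher value with probability about $\exp(-Cm^{2\nu/D})$. A typical annulus therefore needs order $(\log n)^{D/(2\nu)}$ queries.

## 6 Discussion

Geometric convergence without auxiliary optimization is available for all the kernels named by Wang et al. (2014). It is impossible under their formal assumptions alone, since these include the Matérn kernel with $\nu=3/2$.

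The results have the following limits.

- Theorem 1 is sharp for the class $\nu\ge2$ because it is sharp at $\nu=2$. We do not claim that it is sharp for an individual smoother kernel, where the classical local theory of Newton's method applies.
- The domain is a cube, the thresholds $n_0$ are not explicit, and the dependence on $\eta$ in Theorem 2(a) is not optimized.
- The algorithms differ from BaMSOO and do not compute a posterior. They assume exact arithmetic, and we report no experiments.

The optimal constant in the exponent for $\nu<2$ remains open.

## A Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D$ and $\kappa$ and may change between lines. In almost sure statements, the threshold implied by "large" may be random. We write $\nabla_F$ for the gradient in the free coordinates of a face $F$.

We use the Cameron–Martin formula (Bogachev, 1998). If $Y$ is centred and jointly Gaussian with $f$, and $g(x)=\mathbb E[f(x)Y]$, then every measurable set $S$ of paths satisfies
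$$\mathbb E[\mathbf 1_{\{f\in S\}}e^{Y}]=e^{\operatorname{Var}(Y)/2}\,\mathbb P(f+g\in S).\tag{3}$$
Every $g\in\mathcal H$ arises in this way from a variable $Y=I(g)$ of variance $\|g\|_{\mathcal H}^2$.

Fix a smooth radial function $\psi\ge0$ that is nonincreasing in $|x|$, vanishes for $|x|\ge1$, and equals $1-|x|^2$ for $|x|\le1/2$.

### A.1 Technical Lemmas

The first lemma uses Alexandrov's theorem: a finite convex function on Euclidean space has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992). This route to generic quadratic growth is known; compare Bolte et al. (2011).

**Lemma 1 (quadratic growth).** *Almost surely, $x^*$ is unique and there is $c_f>0$ such that $f^*-f(x)\ge c_f|x-x^*|^2$ on $\mathcal X$.*

*Proof.* The space $\mathcal H$ contains a Gaussian function $\Gamma$ and the products $x_1\Gamma,\dots,x_D\Gamma$. For the squared exponential kernel, take $\Gamma=\kappa(\cdot,0)$ and its derivatives. For finite order, $\mathcal H$ contains every Schwartz function. Let $\Phi=(\phi_0,\dots,\phi_D)$ be an orthonormal basis of the span of these functions. Since $\Gamma$ is bounded below on $\mathcal X$, we have $|\Phi(x)-\Phi(y)|\ge c|x-y|$ there.

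The vector $\xi=(I(\phi_a))_a$ is standard Gaussian and independent of $f-\langle\xi,\Phi\rangle$. By Alexandrov's theorem and Fubini's theorem, the convex function $M(v)=\max_{\mathcal X}(f+\langle v,\Phi\rangle)$ almost surely has a second-order expansion at $0$. For any maximizer $x^*$, the vector $\Phi(x^*)$ is a subgradient of $M$ at $0$, so it is the gradient. Thus, for small $v$ and some finite $C_f$,
$$f(x)+\langle v,\Phi(x)\rangle\le M(v)\le f^*+\langle v,\Phi(x^*)\rangle+C_f|v|^2 .$$
Take $v=s(\Phi(x)-\Phi(x^*))$ with $s>0$ small. This gives $f^*-f(x)\ge(s/2)|\Phi(x)-\Phi(x^*)|^2$ on $\mathcal X$, and both claims follow. ∎

In Lemmas 2–7 the kernel has order $\nu$.

**Lemma 2 (bumps).** *Let $\chi$ be smooth and compactly supported. For $0<r\le1$, arbitrary centres $w,w_j$, and finitely many reals $a_j$,*
$$\|r^\nu\chi((\cdot-w)/r)\|_{\mathcal H}\le C_\chi,\qquad \Big\|\sum_{j\ge0}a_j2^{-j\nu}\chi(2^j(\cdot-w_j))\Big\|_{\mathcal H}^2\le C_\chi\sum_ja_j^2 .$$
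*Also, $\mathbb P(k=D)>0$.*

*Proof.* The bump at scale $r$ has a Fourier transform of modulus $r^{\nu+D}|\hat\chi(r\omega)|$. For $r'\le r\le1$, the inner product of two bumps is therefore at most, in absolute value,
$$C(rr')^{\nu+D}\|\hat\chi\|_\infty\int(1+|\omega|)^{2\nu+D}|\hat\chi(r\omega)|\,d\omega\le C_\chi(r'/r)^{\nu+D}.$$
Taking $r'=r$ gives the first bound. At dyadic scales, the Gram matrix has bounded absolute row sums, which gives the second.

For the last claim, choose $R$ with $\mathbb P(\max_{\mathcal X}|f|\le R)>0$. Adding a bump of height $3R$ supported in the interior of $\mathcal X$ gives any such path an interior maximum. Now apply (3). ∎

Let $M_h(u)$ be the number of cells $Q$ of depth $h$ with $\max_Qf\ge f^*-u2^{-h\nu}$.

**Lemma 3 (near-optimal cells).** *For all $h\ge0$ and $u\ge0$, we have $\mathbb E M_h(u)\le C(1+u)^{D/\nu}$.*

*Proof.* Put $\bar m_h=\max_{i\le h}\mathbb EM_i(1)$, which is finite and at least $1$. For $u\ge1$, let $l$ be the least integer with $2^{l\nu}\ge u$. If $l\le h$, passing to ancestors gives $M_h(u)\le2^{lD}M_{h-l}(1)$. If $l>h$, then $M_h(u)\le2^{lD}$. Hence
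$$\mathbb EM_h(u)\le2^Du^{D/\nu}\bar m_h .\tag{4}$$
It remains to bound $\bar m_h$.

Put $\varepsilon=2^{-h\nu}$. For a cell $Q$ of depth $h$, let $S$ be the set of paths whose maximum on $Q$ is within $\varepsilon$ of their maximum on $\mathcal X$. By Lemma 2, there is a function $0\le g\le2\varepsilon$ with $\|g\|_{\mathcal H}\le C$ that equals $2\varepsilon$ on $Q$ and vanishes outside the concentric cube $3Q$. By Cauchy–Schwarz and (3),
$$\mathbb P(f\in S)^2\le e^{\|g\|_{\mathcal H}^2}\,\mathbb P(f\in S+g)\,\mathbb P(f\in S-g).$$
A path in $S+g$ has its maximizer in $3Q$. A path in $S-g$ comes within $3\varepsilon$ of its maximum on $Q$. Since $x^*$ is unique, $\sum_Q\mathbb P(x^*\in3Q)\le4^D$.

Take square roots, sum over $Q$, and apply Cauchy–Schwarz again. With (4), this gives
$$(\mathbb EM_h(1))^2\le C\,\mathbb EM_h(3)\le C\bar m_h .$$
The inequality holds at every depth. Thus $\bar m_h^2\le C\bar m_h$, and $\bar m_h\le C$. ∎

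Split the spectral measure over the sets $\{|\omega|\le1\}$ and $\{2^{j-1}<|\omega|\le2^j\}$, $j\ge1$. This writes $f=\sum_{j\ge0}f_j$ with independent, smooth, stationary Gaussian summands. Define
$$W_j(x)=\sup_{y\in\mathbb R^D}\ \max_{|\alpha|\le3}\ \frac{2^{j(\nu-|\alpha|)}|\partial^\alpha f_j(y)|}{(1+2^j|y-x|)^{\nu/4}},\qquad W_j^*=W_j(x^*).$$
Note that $W_j(x)\le CW_j(w)$ whenever $|x-w|\le\sqrt D\,2^{-j}$.

**Lemma 4 (the bands at the maximizer).** *For every $j$, every fixed $x$ and every $u\ge0$, both $\mathbb P(W_j(x)>u)$ and $\mathbb P(W^*_j>u)$ are at most $Ce^{-cu^2}$.*

*Proof.* The field $\tilde f_j(y)=2^{j\nu}f_j(2^{-j}y)$ has a spectral measure of mass at most $C$, supported in the unit ball. All its derivatives therefore have variance at most $C$.

On a unit cube $U$, every smooth $\varphi$ satisfies $\sup_U|\varphi|\le\sum_{|\alpha|\le D}\int_U|\partial^\alpha\varphi|$. Apply Jensen's inequality and sum over the cubes of the unit lattice. For $p\ge\max\{1,4(D+1)/\nu\}$, we obtain
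$$W_j(x)^p\le C^p\sum_{|\alpha|\le D+3}\int\frac{|\partial^\alpha\tilde f_j(2^jx+y)|^p}{(1+|y|)^{D+1}}\,dy .\tag{5}$$
For fixed $x$, this gives $\mathbb EW_j(x)^p\le(C\sqrt p)^p$, which implies the first tail bound.

Now fix $\alpha$ and $y$. For a cell $Q$ of depth $j$ with centre $w_Q$, let $Y_Q=\partial^\alpha\tilde f_j(2^jw_Q+y)$. The function
$$g_Q(x)=\mathbb E[f(x)Y_Q]=\mathbb E[f_j(x)Y_Q]$$
is bounded by $C2^{-j\nu}$. If $f+sg_Q$ has a maximizer in $Q$, then $Q$ is counted by $M_j(C|s|)$. So (3) and Lemma 3 give, for every real $s$,
$$\sum_Q\mathbb E[\mathbf 1_{\{x^*\in Q\}}e^{sY_Q}]\le e^{Cs^2}\,\mathbb EM_j(C|s|)\le Ce^{Cs^2}.$$
Let $Q^*$ be the first cell of depth $j$ that contains $x^*$. It follows that $\mathbb E|Y_{Q^*}|^p\le(C\sqrt p)^p$, uniformly in $\alpha$, $y$ and $j$. Apply (5) at $w_{Q^*}$ and use $W_j^*\le CW_j(w_{Q^*})$. ∎

In particular, $\sum_jf_j$ converges locally uniformly almost surely. When $\nu=2$, so does the series of gradients.

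**Lemma 5 (local shape for $\nu<2$).** *Let $\nu<2$. There are random variables $Z_h\ge0$ with the following properties, almost surely.*

1. *Every cell $Q$ of depth $h$ that contains $x^*$ has $V(Q)\ge f^*-Z_h2^{-h\nu}$.*
2. *If $|x-x^*|\le2^{1-h}$ and $2x^*-x\in\mathcal X$, then $f(x)\ge f^*-Z_h2^{-h\nu}$.*
3. *All $Z_h$ are finite. For all large $h$, we have $Z_h\le C\sqrt{\log h}$ and $\sum_{l\le h}Z_l\le Ch$.*

*Proof.* Let $P_h$ be the first-order Taylor polynomial of $\sum_{j\le h}f_j$ at $x^*$. Suppose $|x-x^*|\le2\sqrt D\,2^{-h}$. A band $j\le h$ contributes at most $CW_j^*2^{j(2-\nu)}4^{-h}$ to $|f(x)-P_h(x)|$. A band $j>h$ contributes at most $CW_j^*2^{-j\nu}2^{(j-h)\nu/4}$. With $\gamma=\min\{2-\nu,\nu/2\}$, it follows that
$$|f(x)-P_h(x)|\le\tfrac14Z_h2^{-h\nu},\qquad Z_h:=C\sum_{j\ge0}2^{-\gamma|j-h|}W_j^* .$$
An affine function attains its maximum over a cell at a vertex, which proves claim 1. Claim 2 follows from $P_h(x)+P_h(2x^*-x)=2P_h(x^*)$ and $f(2x^*-x)\le f^*$.

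By Lemma 4 and Borel–Cantelli, $W_j^*\le C\sqrt{\log j}$ for all large $j$. This proves finiteness and the first bound in claim 3.

For a fixed centre $w$ of depth $h$, the variables $W_0(w),\dots,W_h(w)$ are independent and satisfy $\mathbb Ee^{W_j(w)}\le C$. Therefore
$$\mathbb P\Big(\max_w\sum_{j\le h}W_j(w)>ah\Big)\le2^{hD}C^{h+1}e^{-ah},$$
which is summable for a large constant $a$. Hence $\sum_{j\le h}W_j^*\le Ch$ for all large $h$. The bands $j>h$ contribute $O(\sqrt{\log h})$ to $\sum_{l\le h}Z_l$, so the second bound follows. ∎

For the next two lemmas, let $\nu=2$. Put $H_h(x)=\sum_{j\le h}\nabla^2f_j(x)$. For a centre $w$ of depth $h$, let $E_w$ be the set of continuous paths that have a maximizer over $\mathcal X$ at distance at most $\sqrt D\,2^{-h}$ from $w$. Almost surely, $f$ belongs to at least one and at most $C$ of these sets.

**Lemma 6 (upper bound on the curvature).** *Let $\nu=2$.*

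*(a) Almost surely, for all large $h$, all integers $0\le l\le h$ and all $x$ with $|x-x^*|\le\sqrt D\,2^{-l}$,*
$$|\nabla f(x)-\nabla f(x^*)-H_h(x^*)(x-x^*)|\le C2^{-l}(h-l+1)\log h .\tag{6}$$

*(b) For each centre $w$ of depth $h$, let $Y_w$ be centred, jointly Gaussian with $f$, uncorrelated with $\nabla f(w)$, and of variance at most $C$. Then*
$$\sum_w\mathbb P(f\in E_w,\ |Y_w|>\log h)=O(h^{-2}).$$

*(c) Almost surely, $\|H_h(x^*)\|\le C\sqrt h\log h$ for all large $h$.*

*Proof.* (a) Let $\mathcal G_h$ be the event that $W_j^*\le\log(j+h)$ for all $j\ge0$. By Lemma 4, $\mathbb P(\mathcal G_h^c)=O(h^{-2})$. It therefore suffices to prove (6) on $\mathcal G_h$. Three kinds of terms contribute to the left side.

- For $j\le l$, the Taylor remainder of $\nabla f_j$ is at most $CW_j^*2^j4^{-l}$.
- For $j>l$, the gradients $\nabla f_j(x)$ and $\nabla f_j(x^*)$ are at most $CW_j^*2^{-j}2^{(j-l)/2}$.
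- For $l<j\le h$, the term $\nabla^2f_j(x^*)(x-x^*)$ is at most $CW_j^*2^{-l}$.

Summing these bounds gives (6).

(b) We use a first-moment count in the manner of the Kac–Rice formula (Adler and Taylor, 2007). On $\mathcal G_h$, we have $\|H_h(x^*)\|\le Ch\log h$. Suppose also that $f\in E_w$ and that $x^*$ lies in a given face $F$ of dimension $k$. Since $\nabla_Ff(x^*)=0$, inequality (6) with $l=h$ gives $|\nabla_Ff(w)|\le h^22^{-h}$ once $h\ge C$.

The vector $\nabla_Ff(w)$ has a bounded density and is independent of $Y_w$. At most $C2^{hk}$ centres lie within $\sqrt D\,2^{-h}$ of $F$. The sum in question is thus at most
$$C\,\mathbb P(\mathcal G_h^c)+C\sum_{k=0}^D2^{hk}(h^22^{-h})^k\,e^{-c\log^2h}=O(h^{-2}).$$

(c) The entries of $H_h(w)/\sqrt h$ have bounded variance, because the bands are independent. They are uncorrelated with $\nabla f(w)$, because the spectral density is even. By (b) and Borel–Cantelli, $\|H_h(w)\|\le C\sqrt h\log h$ for all large $h$ and all $w$ with $f\in E_w$. For such $w$, on $\mathcal G_h$,
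$$\|H_h(w)-H_h(x^*)\|\le C\sum_{j\le h}2^{j-h}W_j^*\le C\log h .$$
This proves (c). ∎

**Lemma 7 (lower bound on the curvature).** *Let $\nu=2$. Almost surely, every $x\in\mathcal X\setminus\{x^*\}$ close enough to $x^*$ satisfies*
$$f^*-f(x)\ge c\,|x-x^*|^2\frac{\sqrt L}{\log^3L},\qquad L=\log\frac1{|x-x^*|}.$$

*Proof.* For each centre $w$ of depth $h$, put
$$\phi_w(x)=h^{-1/2}\sum_{j=1}^h4^{-j}\psi(2^j(x-w)),\qquad\tau=(\log h)^{-3}.$$
Lemma 2 gives $\|\phi_w\|_{\mathcal H}\le C$. The covariance of $I(\phi_w)$ with $\nabla f(w)$ is $\nabla\phi_w(w)=0$. Hence Lemma 6(b) applies to $Y_w=I(\phi_w)$.

The function $\phi_w$ is nonincreasing in $|x-w|$, so $E_w+\tau\phi_w\subset E_w$. By this inclusion and (3),
$$\begin{aligned}\mathbb P(f\in E_w,\ f-\tau\phi_w\notin E_w)&=\mathbb E\Big[\mathbf 1_{\{f\in E_w\}}\big(1-e^{-\tau Y_w-\tau^2\|\phi_w\|_{\mathcal H}^2/2}\big)\Big]\\&\le C\tau\log h\;\mathbb P(f\in E_w)+\mathbb P(f\in E_w,\ |Y_w|>\log h).\end{aligned}$$
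The sum over $w$ is $O(\log^{-2}h)$, which is summable over powers of two. So almost surely, for every large power of two $h$, there is a centre $w$ such that both $f$ and $f-\tau\phi_w$ lie in $E_w$.

Let $y$ be a maximizer of $f-\tau\phi_w$ with $|y-w|\le\sqrt D\,2^{-h}$. For every $x\in\mathcal X$,
$$f^*-f(x)\ge f(y)-f(x)\ge\tau\big(\phi_w(y)-\phi_w(x)\big).$$
Suppose $\Delta=|x-x^*|$ lies in $[2^{-h/2},2^{-h/4}]$. Then $|y-w|\le\Delta/4$ and $3\Delta/4\le|x-w|\le5\Delta/4$. Every summand of $\phi_w(y)-\phi_w(x)$ is therefore nonnegative. Each summand with $j\le h/4-2$ equals
$$h^{-1/2}(|x-w|^2-|y-w|^2)\ge h^{-1/2}\Delta^2/2 .$$
Thus $f^*-f(x)\ge c\tau\sqrt h\,\Delta^2$. As $h$ runs through the powers of two, these intervals cover all small $\Delta>0$, and $h$ is comparable to $L$ on each of them. ∎

The next lemma collects what Algorithm 1 needs.

**Lemma 8 (a quadratic model on a range of scales).** *Let $\kappa$ be squared exponential or of order $\nu\ge2$, and put $\theta_h=h^{-1/2}\log^7h$. Almost surely on $\{k\ge1\}$, for all large $h$, there are a number $\lambda_h\ge c_f$ and a symmetric $k\times k$ matrix $A_h$ such that $\lambda_hI\preceq A_h\preceq hI$ and*
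$$|\nabla_Ff(x)+A_h(x-x^*)|\le\theta_h\lambda_h\,r\tag{7}$$
*whenever $x\in F$, $|x-x^*|\le r$ and $2^{-h}\le r\le2^{-h}e^{2\log^2h}$.*

*Proof.* If $\kappa$ is squared exponential or $\nu>2$, take $A_h=-\nabla_F^2f(x^*)$ and $\lambda_h=c_f$. Lemma 1 gives $A_h\succeq2c_fI$. By Hölder continuity of the Hessian, the left side of (7) is $O(r^{1+\beta})$ for some $\beta>0$. This suffices, since $r$ is exponentially small in $h$.

If $\nu=2$, let $A_h$ be the block of $-H_h(x^*)$ on the free coordinates. Lemma 6(c) gives $A_h\preceq hI$. For a unit vector $v$ parallel to $F$, integrating (6) with $l=h$ gives
$$f^*-f(x^*+2^{-h}v)=4^{-h}\big(\tfrac12v^\top A_hv+O(\log h)\big).$$
By Lemma 7, we may take $\lambda_h=c\sqrt h/\log^3h$. Finally, choose $l$ with $2^{-l-1}<r\le2^{-l}$. Then (6) bounds the left side of (7) by $Cr\log^3h$, whereas $\theta_h\lambda_h=c\log^4h$. ∎

### A.2 Main Results

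#### A.2.1 Simple Regret

**Proof of Theorem 1(a).** Fix a path that satisfies Lemmas 1 and 8. In this proof, $C$ may depend on the path.

*Finding the face.* By round $i$, the traversal has evaluated a point within $Ci^{-1/D}$ of $x^*$. Since $f$ is Lipschitz, Lemma 1 places the best evaluated point within $Ci^{-1/(2D)}=o(1/\log i)$ of $x^*$. For large $i$, step 2 therefore freezes exactly the coordinates that are fixed on $F$. It produces $z_0\in F$ and does not increase the distance to $x^*$. If $k=0$, then $z_0=x^*$ and we are done. Assume $k\ge1$.

Define $u_i\le\infty$ by writing the loss at the start of round $i$ as $c_fe^{-2u_i}$. The sequence $u_i$ is nondecreasing and tends to infinity. In a late round, put
$$\Delta=|z_0-x^*|,\qquad L=\log(1/\Delta)\ge u_i .$$
If $L>i^{3/2}$, the evaluation at $z_0$ already gives $u_{i+1}\ge i^{3/2}/3$, because $f$ is Lipschitz.

*One round.* Suppose $L\le i^{3/2}$. Put
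$$r_0=\Delta e^{-\log^2L},\qquad h=\lceil\log_2(1/r_0)\rceil .$$
Then $L\le h\le2L$, and (7) holds for $r_0\le r\le\frac12\Delta e^{\log^2L}$. We drop the subscript $h$ from $A$, $\lambda$ and $\theta$.

A forward difference is an average of a partial derivative over a segment of length $\delta_i$. Since $L\le i^{3/2}$, both $\delta_i\le r_0$ and $h\delta_i\le\theta\lambda r_0$ hold for large $i$. Hence
$$|G(z)+A(z-x^*)|\le C\theta\lambda r\qquad\text{if }z\in F,\ |z-x^*|\le r,\ r_0\le r\le\Delta .\tag{8}$$
Taking $z=z_0$ and $r=\Delta$ gives $\lambda\Delta/2\le\rho\le2h\Delta$.

The points used for $\widehat A$ thus lie in a ball of radius $C\rho$ about $x^*$ within $F$, and this radius is admissible in (7). On that ball, the function $f(x)+\frac12(x-x^*)^\top A(x-x^*)$ has gradient at most $C\theta\lambda\rho$. Its second differences with step $\rho$ are therefore at most $C\theta\lambda\rho^2$. Consequently
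$$\|\widehat A-A\|\le C\theta\lambda,\qquad\|\widehat A^{-1}\|\le2/\lambda .$$

The update satisfies
$$z_{l+1}-x^*=\widehat A^{-1}\big[(\widehat A-A)(z_l-x^*)+G(z_l)+A(z_l-x^*)\big].$$
Put $q=L^{-1/2}\log^8L$. If $|z_l-x^*|\le r$ with $r_0\le r\le\Delta$, then (8) gives $|z_{l+1}-x^*|\le C\theta r\le qr$.

Let $m=\min\{m_i,\lfloor\log L\rfloor\}$. Since $1/L\le q<1$, we have $q^m\Delta\ge r_0$. By induction, the round performs at least $m$ steps inside $F$, and $|z_m-x^*|\le q^m\Delta$. Integrating (7) gives $f^*-f(z_m)\le Ch(q^m\Delta)^2$. Therefore
$$u_{i+1}\ge L-\log L+m\big(\tfrac12\log L-8\log\log L\big).$$
The right side increases with $L$ when $L$ is large. Combining the two cases, all large $i$ with $u_i<\infty$ satisfy
$$u_{i+1}\ge\min\Big\{\frac{i^{3/2}}3,\ u_i-\log u_i+\min\{m_i,\lfloor\log u_i\rfloor\}\big(\tfrac12\log u_i-8\log\log u_i\big)\Big\}.\tag{9}$$
If some $u_i$ is infinite, there is nothing left to prove.

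*Summing the rounds.* The increment in the second entry of (9) tends to infinity, so $u_i/i\to\infty$. For large $i$, we thus have $\lfloor\log u_i\rfloor\ge m_i$, and the increment is at least $m_i(\frac12\log i-9\log\log i)$. The partial sums of these lower bounds are $o(i^{3/2})$. Induction from a large $i_0$ therefore gives
$$2u_{i+1}\ge\sum_{j=i_0}^im_j(\log j-18\log\log j)\ge S_i\big(\log i-18\log\log i-C\big),$$
where $S_i=\sum_{j\le i}m_j=i\log i+O(i)$. Here we used $\sum_{j\le i}m_j\log(i/j)\le i\,m_i=O(S_i)$.

The first $i$ rounds use at most $(k+1)S_i+Ci$ evaluations. Take the largest $i$ for which this is at most $n$. Then
$$S_i=\frac n{k+1}-O\Big(\frac n{\log n}\Big),\qquad\log i=\log n-\log\log n+O(1).$$
The claim follows for any $C_0\ge20$. ∎

**Proof of Theorem 2(a).** By Lemma 5, there is $K_0$ such that, for $K\ge K_0$, almost surely $\max_{h<N}Z_h\le B_N$ for all large $N$. From here on, constants may depend on $K$.

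At step $N$, all leaves have depth less than $N$. For large $N$, a leaf containing $x^*$ therefore has score at least $f^*$. The selected leaf $Q$, of depth $h$, then satisfies
$$V(Q)\ge f^*-B_N2^{-h\nu}.\tag{10}$$

A budget of $n$ suffices for $2T$ steps, where $T=\lfloor(n-2^D)/(2\cdot3^D)\rfloor$. Suppose (10) holds for all $N>T$, and suppose
$$\sum_{h<H}M_h(B_{2T})<T .\tag{11}$$
The $T$ cells selected at steps $T+1,\dots,2T$ are distinct. Each one of depth less than $H$ is counted in (11). So one of them has depth at least $H$, and (10) gives $r_n\le B_{2T}2^{-H\nu}$.

By Lemma 3 and Markov's inequality, (11) fails with probability at most $CH(\log n)^{D/(2\nu)}/n$. This is at most $\eta/2$ for $H=\lfloor c\eta n/(\log n)^{D/(2\nu)}\rfloor$. For $n\ge n_0(\eta)$, the probability that (10) fails for some $N>T$ is also at most $\eta/2$. The first claim follows after decreasing $c$.

For the second claim, take $H=\lfloor n/(\log n)^{3/2+D/(2\nu)}\rfloor$. The failure probabilities of (11) are summable as $n$ runs through the powers of two. Apply Borel–Cantelli and use that $r_n$ is nonincreasing. ∎

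#### A.2.2 Lower Bounds

**Proof of Theorem 1(b).** There are finitely many faces, so fix a face $F$ of dimension $k\ge1$. Write $x_{n+1}=x(n)$. For $t\le n+1$, let $d_t$ be the minimum of $1$ and the $(k+1)$-th smallest of the distances $|x_s-x_t|$, $s<t$. Put $d_t=1$ if $t\le k+1$.

*The gradient at a query is uncertain.* Suppose $d_t>0$. At most $k$ earlier queries lie in the open ball of radius $d_t$ about $x_t$. Their projections onto the $k$ free coordinates lie in a hyperplane. Hence there are a unit vector $v$ parallel to $F$ and a number $b$ with $|b|\le d_t$ such that $\langle v,x-x_t\rangle=b$ at all these queries. We choose $v$ and $b$ to be $\mathcal F_{t-1}$-measurable. The function
$$g(x)=d_t\big(\langle v,x-x_t\rangle-b\big)\,\psi\big((x-x_t)/d_t\big)$$
vanishes at every earlier query and has $\partial_vg(x_t)=d_t$. Lemma 2, applied to $\psi(y)$ and the functions $y_a\psi(y)$, gives $\|g\|_{\mathcal H}\le C$. By (2), $\partial_vf(x_t)$ is conditionally Gaussian given $\mathcal F_{t-1}$, with standard deviation at least $cd_t$.

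Put $\xi_t=\log^+(d_t/|\nabla_Ff(x_t)|)$, with $\xi_t=0$ if $d_t=0$. Then $\mathbb P(\xi_t>u)\le Ce^{-u}$, so $\mathbb Ee^{\xi_t/2}\le C$. Jensen's inequality gives the same exponential moment bound for the average of the $\xi_t$, without any independence. Therefore
$$\mathbb P\Big(\sum_{t\le n+1}\xi_t>4(n+1)\log\log n\Big)\le\frac C{\log^2n}.\tag{12}$$

*Tracing a good query backwards.* Suppose now that $x^*\in F$, and put $\Lambda=\sqrt n\log^2n$. For $n$ beyond a threshold that depends only on the path,
$$|\nabla_Ff(x)|\le\Lambda r\qquad\text{whenever }x\in\mathcal X,\ |x-x^*|\le r,\ r\ge n^{-n}.\tag{13}$$
For small $r$, this follows from Lemma 6(c) and from (6) with $l=h$, where $2^{-h-1}<r\le2^{-h}$ and so $h\le n\log_2n$. For the remaining $r$, it follows from the boundedness of $\nabla f$ on $\mathcal X$.

Suppose $|x_t-x^*|\le r$ with $r\ge n^{-n}$. By (13), $d_t\le e^{\xi_t}\Lambda r$. If $d_t<1$, then $k+1$ earlier queries lie within $d_t$ of $x_t$. One of them has index $s\le t-k-1$, and it satisfies
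$$|x_s-x^*|\le2e^{\xi_t}\Lambda r .$$

Start from any $t\le n+1$ with $r=\max\{|x_t-x^*|,n^{-n}\}$, and repeat this step until reaching an index $s$ with $d_s=1$. At most $n/(k+1)+1$ indices are visited, and they are distinct. Hence
$$1\le r\,(2\Lambda)^{n/(k+1)+1}\exp\Big(\sum_{s\le n+1}\xi_s\Big).$$
If $\sum_s\xi_s\le9n\log\log n$, then for large $n$,
$$\log\frac1r\le\frac{n\log n}{2(k+1)}+11\,n\log\log n .$$
In particular $r>n^{-n}$, so $r=|x_t-x^*|$. By Lemma 1, for large $n$ and every $t\le n+1$,
$$\log\frac1{f^*-f(x_t)}\le\frac{n\log n}{k+1}+23\,n\log\log n .$$
Together with (12), this proves the first claim with $C_0=23$.

For one infinite run, let $x_{n+1}$ denote its next query, so that the $\xi_t$ do not depend on $n$. The bound (12) is summable over powers of two. Since $\xi_t\ge0$, almost surely $\sum_{t\le n+1}\xi_t\le9n\log\log n$ for all large $n$. The last display covers every evaluated point, which proves the second claim. ∎

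**Proof of Theorem 2(b).** Put $z=x(n)$. Let $\varepsilon>0$ be a small constant, chosen below. Let $s$ be the largest integer with $2^{s\nu}\le\varepsilon\sqrt{\log n}$, and put $H=\lceil C_1n2^{-sD}\rceil$. Then $s\to\infty$, and $H$ is of order $n/(\log n)^{D/(2\nu)}$. We show that, almost surely on $\{k=D\}$, we have $r_n>2^{-6H}$ for all large $n$.

*Empty balls.* The annulus $\{2^{-h-1}<|x-z|<2^{-h}\}$ contains at least $c2^{sD}$ disjoint open balls of radius $2^{-h-s}$. The annuli are disjoint. So at most $n/(c2^{sD})$ of them have a query in each of their balls, and this number is at most $H/4$ if $C_1$ is large.

We can thus choose, as functions of the data, a set $J\subset\{H+1,\dots,2H\}$ with $|J|\ge3H/4$, and for each $h\in J$ a ball in the $h$-th annulus that contains no query. Let $y_h$ be its centre, and put
$$Y_h=2^{(h+s)\nu}\big(f(y_h)-f(z)\big),\qquad h\in J .$$

For $a\in\mathbb R^J$, consider
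$$g=\sum_{h\in J}a_h2^{-(h+s)\nu}\psi\big(2^{h+s}(\cdot-y_h)\big).$$
This function vanishes at $z$ and at every query, and $g(y_h)=a_h2^{-(h+s)\nu}$. By Lemma 2, $\|g\|_{\mathcal H}\le C|a|$. By (2), the conditional standard deviation of $\langle a,Y\rangle$ is at least $\sigma|a|$, for a constant $\sigma>0$. Given $\mathcal F_n$, the vector $Y$ therefore has the law of $Y'+\sigma\zeta$, where $\zeta$ is standard Gaussian and independent of $Y'$.

*What a small loss implies.* Suppose $k=D$, $n$ is large, and $r_n\le2^{-6H}$. Lemma 1 gives $|z-x^*|\le2^{-2H}$. Hence $|y_h-x^*|\le2^{1-h}$, and both $y_h$ and $2x^*-y_h$ lie in $\mathcal X$. By the definition of the loss and by Lemma 5,
$$-2^{s\nu}Z_h\le Y_h\le2^{(2H+s)\nu}r_n\le1 .$$
Lemma 5 also gives $\sum_{h\le2H}Z_h\le CH$. So at most $H/4$ of these $Z_h$ exceed a constant $C_2$. Put $R=C_22^{s\nu}$. We conclude that the following event occurs:
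$$\mathcal S_n=\{Y_h\le1\text{ for all }h\in J,\text{ and }Y_h\ge-R\text{ for at least }H/2\text{ indices }h\in J\}.$$

*This event is unlikely.* We bound $\mathbb P(\mathcal S_n)$ without conditioning on $k$ or on the loss. Let $\Psi$ be the upper tail function of the standard normal law. The constants $C_2$ and $\sigma$ do not depend on $\varepsilon$. We can therefore choose $\varepsilon$ so that $\Psi((2R+1)/\sigma)\ge n^{-1/2}$ for large $n$. Condition on $\mathcal F_n$ and $Y'$. There are two cases.

- At least $H/4$ coordinates of $Y'$ are at least $-2R$. The corresponding $Y_h$ exceed $1$ independently, each with probability at least $n^{-1/2}$. So $\mathcal S_n$ has conditional probability at most $\exp(-Hn^{-1/2}/4)$.
- Fewer than $H/4$ coordinates of $Y'$ are at least $-2R$. Then $\mathcal S_n$ requires $\sigma\zeta_h\ge R$ for at least $H/4$ indices. This has probability at most $2^H\Psi(R/\sigma)^{H/4}$, which is at most $2^{-H}$ for large $n$ because $R\to\infty$.

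Both bounds are summable in $n$. By Borel–Cantelli, $\mathcal S_n$ occurs only finitely often, and the claim follows. ∎

**Proof of Corollary 1.** In Theorem 1(a), we have $k\le D$, and the threshold for $n$ is almost surely finite. Choose $n_0$ so that the threshold exceeds it with probability at most $\eta$. This gives the upper bound.

By Theorems 1(b) and 2(b), the probability that $k=D$ and the stated accuracy is reached tends to zero. The upper limit of the success probability is therefore at most $1-\mathbb P(k=D)<1-\eta$. ∎
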